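# Learning Synchronous Probabilistic Transducers from Queries on Observed Data: A Threshold Between Two and Three Tied Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many edges of a probabilistic subsequential transducer may share an input letter and a probability before probabilistic queries on observed data no longer allow efficient identification. For synchronous transducers, which include all deterministic probabilistic automata, the answer is two.

With ties of size two, polynomially many prediction errors suffice. The learner can run in polynomial time with succinctly stored hypotheses, or it can keep the number of hypothesis states polynomial. It can do both when tied edges leave states with equal next-symbol distributions. With ties of size three, even of this special kind, every deterministic learner whose hypotheses are weighted automata needs $2^{\Omega(n)}$ errors or states in the worst case over $n$-state targets and their presentations. For a fixed alphabet, this is optimal up to the constant in the exponent.

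**Keywords:** active learning, probabilistic transducer learning, prediction errors, lower bounds

## 1. Introduction

An active learner is usually free to question its oracle about any string. Akram, de la Higuera and Eckert (2012) proposed a more cautious learner, which receives positive examples and may ask only for the probabilities of prefixes that it has observed. They gave an algorithm, APTI, for identifying probabilistic subsequential transducers (PSTs) in the limit in this setting. Their analysis bounds the time and the queries spent on a given sample. It does not bound how often the learner is wrong before it converges.

APTI uses the oracle to reject a merge when two edges with the same letter have different probabilities. This test is silent when the edges are *tied*, that is, when their probabilities are equal too. Ties are unlikely when probabilities are assigned at random, as in the experiments with APTI, but they appear as soon as states share parameters. We call a PST *$k$-tied* if no tie involves more than $k$ edges, and we determine the values of $k$ for which the number of errors can be made polynomial.

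Without queries, deterministic probabilistic automata are PAC-learnable under a distinguishability condition (Clark and Thollard, 2004), and are in general as hard to learn as noisy parities (Kearns et al., 1994). Probability queries on arbitrary strings make even hidden Markov models efficiently learnable (Mahajan et al., 2023). For information attached only to observed strings, Bhattamishra et al. (2025) prove that automata remain cryptographically hard to learn when each prefix comes with its admissible next symbols.

The closest results concern branching programs. Ergün et al. (1995) learn width two and show that width three is as hard as DNF. Nakamura (2000) learns ordered decision diagrams of width two from equivalence queries, and rules out polynomial learning of width three from *proper* equivalence queries. Those machines are acyclic and are learned from labelled examples. Our targets have arbitrary cycles and are learned from positive data. Our main lower bound is unconditional and allows exponentially large weighted automata as hypotheses.

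Call a PST *synchronous* if each input letter produces an output of known length. Call it *coherent* if tied edges leave states with the same next-symbol distribution. We prove the following for deterministic learners and worst-case presentations.

1. Synchronous 2-tied PSTs are identifiable with polynomially many errors, either in polynomial time with succinct hypotheses or with polynomially many hypothesis states. For coherent targets both hold at once (Theorem 4).
2. Coherent 3-tied PSTs with empty outputs force $2^{\Omega(n)}$ errors or states on learners that output weighted automata (Theorem 7). For synchronous targets with fixed $k$ and alphabet, $2^{O(n)}$ suffices (Proposition 9).
3. Without synchrony, 2-tied PSTs already force $2^{\Omega(n)}$ errors or states on learners that output PSTs. This bound uses exponentially long examples (Theorem 10).

For random samples, the first result gives polynomial PAC learning. Extending it to 3-tied targets would break a family of Goldreich's pseudorandom generators (Proposition 11).

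The algorithm builds on the closure method of Helmbold et al. (1992) and on the distinction between resetting and permuting transitions familiar from width-two programs. The unconditional lower bounds follow the approximate fingerprint method of Angluin (1990). We combine it with the rank method of communication complexity (Mehlhorn and Schmidt, 1982) and with codes in the rank metric (Delsarte, 1978).

## 2. Definitions and Notations

We write $[n]=\{1,\dots,n\}$, $\epsilon$ for the empty string, and $\mathbb F_2$ for the field with two elements. The input and output alphabets are $\Sigma$ and $\Omega$. The symbol $\sharp$ ends every input, and $\sigma=|\Sigma|+1$.

### 2.1. Transducers and Ties

**Definition 2.1** A *PST* $T$ has a finite set of states, an initial state $q_0$, and edges $(q,a,\mathbf v,p,q')$ with $a\in\Sigma\cup\{\sharp\}$, $\mathbf v\in\Omega^*$ and $p>0$. Each state has at most one edge per input symbol, the probabilities of its edges sum to 1, and $\sharp$-edges enter $q_0$.

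A *run* is a path from $q_0$ that ends with its first $\sharp$-edge. If a run reads $u$ and writes $\mathbf v$, then $Pr_T(u,\mathbf v)$ is the product of its probabilities. All other pairs have probability 0. We assume that every edge of a target lies on a run, so that $Pr_T$ has total mass 1. The target has $n$ states. In statements about time its probabilities are rational, and $\|T\|$ is the length of its description.

A hypothesis PST may have useless edges, and its probabilities at a state may sum to less than 1, as they do in the tree transducer built by APTI. Its total mass is then at most 1.

**Definition 2.2** Two edges are *tied* if they have the same input symbol and the same probability. A PST is

- *$k$-tied* if every set of pairwise tied edges has at most $k$ elements;
- *coherent* if the source states of any two tied edges give the same probability to every input symbol;
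- *synchronous* if, for some $\nu:\Sigma\to\mathbb N$ known to the learner, every edge reading $a\in\Sigma$ writes exactly $\nu(a)$ symbols. The outputs of $\sharp$-edges are unrestricted.

Letter-to-letter transducers are synchronous. So are deterministic probabilistic automata, viewed as PSTs with empty outputs.

**Example 1** Fix $x\in\mathbb F_2^N$ and a constant $0<\eta<1/2$. For $i\in[N]$ and $\rho\in\mathbb F_2$, let state $(i,\rho)$ read 0 and 1 with probabilities $\frac12\pm i4^{-N}$, and move on $a$ to $(i+1,\rho+ax_i)$. State $(N+1,\rho)$ reads $\rho$ with probability $1-\eta$ and the other letter with probability $\eta$. It then enters a state that reads only $\sharp$. Started at $(1,0)$, this is the noisy parity automaton of Kearns et al. (1994), with an exponentially small perturbation. For large $N$ it is 2-tied and coherent.

### 2.2. Learning from Observed Data

A *presentation* of $T$ is an infinite sequence of pairs of positive probability in which every such pair occurs. An *extended prefix language query* $\mathrm{EXPQ}(w)$ returns the probability that the input begins with $w$ (de la Higuera and Oncina, 2004). The learner is deterministic, and it may query only prefixes of inputs already presented.

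**Definition 2.3** A learner holding the hypothesis $H$ makes an *error* on the next pair $(u,\mathbf v)$ if $Pr_H(u,\mathbf v)\ne Pr_T(u,\mathbf v)$. It *identifies $T$ in the limit* if, on every presentation, its hypotheses converge to some $H$ with $Pr_H=Pr_T$. It has *polynomial update time* if each hypothesis is computed in time polynomial in $\|T\|$ and the total length of the pairs received.

Asking for polynomial update time and polynomially many errors adapts the criterion of Pitt (1989). An i.i.d. sequence from $Pr_T$ is a presentation with probability one, and every initial segment of a presentation has positive probability. Hence an error bound holds with probability one exactly when it holds on all presentations.

## 3. The Inference Algorithm

In Sections 3 to 5 the target is synchronous and 2-tied.

The *label* of an edge $(q,a,\mathbf v,p,q')$ is $(a,\mathbf v,p)$. The *trace* of a run is its sequence of labels, preceded by a special start label $\ell_0$. The learner can compute the trace of every presented pair: synchrony gives the outputs, and the $i$th probability is
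$$\mathrm{EXPQ}(a_1\cdots a_i)/\mathrm{EXPQ}(a_1\cdots a_{i-1}).$$

A *step* is a pair $(\ell,\ell')$ of labels that are consecutive in some trace. The number $P$ of steps is at most $(n\sigma+1)\sigma$. A set of labels is *legal* if its input symbols are distinct and its probabilities sum to at most 1.

A label determines its edge up to one hidden bit. Each step either resets this bit or permutes it, and the learner does not know which. Our algorithm treats every step as a reset until this leads to an illegal set of labels. It stores:

- a set $K$ of steps and a subset $U\subseteq K$ of steps known not to be resets;
- an affine subspace $A(r,s)\subseteq\mathbb F_2^U$, possibly empty, for each step $s\in K$ and each *anchor* $r\in\{\star\}\cup(K\setminus U)$.

Here $\star$ stands for the beginning of a trace. Subspaces that have not been assigned are empty.

The *configuration* of a trace prefix is the triple $(r,z,\ell)$ in which $\ell$ is its last label, $r$ is its last step outside $U$ (or $\star$ if there is none), and $z\in\mathbb F_2^U$ counts modulo 2 the steps after that occurrence of $r$.

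For each anchor $r$ the algorithm chooses a linear map $\varphi_r:\mathbb F_2^U\to\mathbb F_2^{t_r}$, called a *sketch*. The sketch defines the *menus*
$$M(r,y,\ell)=\{\ell' : y\in\varphi_r(A(r,(\ell,\ell')))\}.$$
It is *sound* if all these menus are legal.

**Definition 3.1** The hypothesis $H$ has the states $(r,y,\ell)$, where $r$ is an anchor, $y\in\mathbb F_2^{t_r}$, and $\ell$ is $\ell_0$ or an observed label. The initial state is $(\star,0,\ell_0)$. A state with an illegal menu has no edges. Any other state has one edge labelled $\ell'$ for each $\ell'$ in its menu. With $s=(\ell,\ell')$, this edge enters

- the initial state, if $\ell'$ reads $\sharp$;
- otherwise $(r,y+\varphi_r(e_s),\ell')$, if $s\in U$, where $e_s$ is the unit vector of $s$;
- otherwise $(s,0,\ell')$.

Thus $H$ is always a hypothesis PST. By linearity, if $H$ can follow a proper trace prefix with configuration $(r,z,\ell)$, it arrives in $(r,\varphi_r(z),\ell)$.

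**Algorithm 1: HULL**

```
K ← ∅;  U ← ∅;  build H
for each presented pair do
    compute its trace by queries and store it
    while some stored trace is not the trace of a run of H do
        (r,z,ℓ) ← configuration of its longest prefix that H can follow
        ℓ' ← the next label;  s ← (ℓ,ℓ')
        if M(r, φ_r(z), ℓ) is legal then                    // extension
            K ← K ∪ {s}
            A(r,s) ← affine hull of A(r,s) ∪ {z}
        else                                                // retirement
            U ← U ∪ {r};  discard all A(r,·)
            give every remaining vector a new coordinate 0
        recompute the sketches and H
```

We consider three rules for choosing the sketches.

**Rule (a).** Let $\varphi_r$ be the identity. Then $H$ is stored through bases of the subspaces $A(r,s)$, and the edges of any given state can be listed in polynomial time.

**Rule (b).** Search exhaustively for a sound linear form $\varphi_r:\mathbb F_2^U\to\mathbb F_2$. If there is none, take the zero form.

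**Rule (c).** Let $F(r,\ell)=\{\ell':A(r,(\ell,\ell'))\neq\emptyset\}$. Call this set *heavy* if the sum of $p$ over the distinct symbol–probability pairs $(a,p)$ occurring in it exceeds 1. Call $\ell'\in F(r,\ell)$ *decisive* if the set is heavy or contains another label with the same input symbol.

Let $B_r$ be the space of linear forms that are constant on $A(r,(\ell,\ell'))$ whenever $\ell'$ is decisive in $F(r,\ell)$. Two decisive labels of the same $F(r,\ell)$ are a *separable pair* if some form in $B_r$ takes different values on their subspaces. Choose the components of $\varphi_r$ from $B_r$ one at a time. Each must separate at least half of the separable pairs not yet separated. Stop when none remain.

Such forms exist and can be found in polynomial time. Indeed, whether a form separates a given separable pair is a nonzero linear function on $B_r$, so a uniformly random form does so with probability $1/2$. We fix its coordinates one by one, never decreasing the conditional expectation of the number of separated pairs. There are fewer than $P^2/2$ pairs, so $2^{t_r}\le P^2$.

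## 4. Analysis of the Algorithm

Number the edges that carry each label by distinct elements of $\mathbb F_2$, and write $(\ell,b)$ for edge number $b$ with label $\ell$. Regard $(\ell_0,0)$ as a fictitious edge entering $q_0$.

For a step $s=(\ell,\ell')$, put $f_s(b)=b'$ if edge $(\ell',b')$ leaves the state entered by edge $(\ell,b)$. By determinism, $f_s$ is a function on a nonempty set $D_s\subseteq\mathbb F_2$. We call $s$ a *reset* if $f_s$ takes only one value, denoted $c_s$. Otherwise $f_s$ is a permutation of $\mathbb F_2$, say $f_s(b)=b+\beta_s$. We count $\star$ as a reset, with $c_\star=0$.

If $U$ contains no reset, define $\beta(z)=\sum_{s\in U}\beta_sz_s$. A trace prefix with configuration $(r,z,\ell)$, where $r$ is a reset, then ends on the edge
$$(\ell,\ c_r+\beta(z)). \tag{1}$$

We say that the memory is *valid* if $U$ contains no reset and, for every anchor $r$ that is a reset and every step $s$,
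$$A(r,s)\subseteq\{z: c_r+\beta(z)\in D_s\}. \tag{2}$$

Whenever rule (c) is used, we assume that the target is coherent.

**Lemma 1** *If the memory is valid and the anchor $r$ is a reset, then $\varphi_r$ is sound under each of the three rules.*

**Proof** First take $\beta$ itself as the sketch. By (2), every label in the menu of $(r,y,\ell)$ is carried by an edge leaving the state entered by $(\ell,c_r+y)$. The menu is therefore legal, and $\beta$ is sound. Hence the search in rule (b) succeeds.

Under rule (a), the menu at $z$ is a subset of the $\beta$-menu at $\beta(z)$, so it is legal too.

For rule (c), we first show that $|D_s|=1$ when $s=(\ell,\ell')$ and $\ell'$ is decisive in $F(r,\ell)$. Suppose instead that $D_s=\mathbb F_2$. Let $q,q'$ be the states, possibly equal, entered by the two edges labelled $\ell$. Both have an edge labelled $\ell'$, and every label of $F(r,\ell)$ leaves one of them. By determinism, no other label of $F(r,\ell)$ reads the symbol of $\ell'$. By coherence, $q$ and $q'$ have the same next-symbol distribution, so $F(r,\ell)$ is not heavy. Thus $\ell'$ is not decisive, a contradiction.

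It now follows from (2) that $\beta\in B_r$. Two decisive labels in one menu are not separated by $\varphi_r$, and hence not by $\beta$. So all decisive labels of a menu lie in one $\beta$-menu and form a legal set.

If $F(r,\ell)$ is heavy, all its labels are decisive, and we are done. Suppose it is not heavy. Two labels of the menu with the same symbol would both be decisive, which we have just excluded. The symbols are therefore distinct, and the probabilities sum to at most 1 because $F(r,\ell)$ is not heavy. ■

**Lemma 2** *The memory is always valid. Over a whole presentation, HULL performs at most $(P+1)^3$ extensions and retirements.*

**Proof** The initial memory is valid. Suppose it is valid before an update.

A retired anchor has an unsound sketch. By Lemma 1 it is not a reset, and in particular it is not $\star$. Appending a zero coordinate does not change $\beta(z)$. Thus retirements preserve validity.

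Consider an extension whose anchor $r$ is a reset. The trace comes from a run of the target, so (1) gives $c_r+\beta(z)\in D_s$. The set $D_s$ is a single point or all of $\mathbb F_2$. The right side of (2) is therefore an affine subspace, and it contains the new affine hull. Thus extensions preserve validity.

In any extension, the menu is legal but $H$ cannot follow $\ell'$. Hence $\ell'$ is not in the menu, and $z\notin A(r,s)$. The dimension of $A(r,s)$ therefore increases, which can happen at most $P+1$ times. There are at most $P(P+1)$ pairs $(r,s)$, and a retired anchor never returns. The total is at most $P(P+1)^2+P\le(P+1)^3$. ■

**Theorem 3** *Under rule (a) or (b), HULL identifies every synchronous 2-tied PST in the limit with at most $(P+1)^3=O(n^3\sigma^6)$ errors. Under rule (c), the same holds for those that are coherent.*

**Proof** If the trace of a pair is the trace of a run of $H$, then $H$ gives the pair its correct probability. Every error therefore causes an update, and Lemma 2 bounds the errors.

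After the last update, every trace of $T$ is the trace of a run of $H$, since each is presented at some time and then stored. Hence $Pr_H\ge Pr_T$ everywhere. The left side has mass at most 1 and the right side has mass 1, so they are equal. ■

In particular, the domain of a partial transduction is identified exactly.

## 5. Complexity Analysis

**Theorem 4** *On synchronous 2-tied targets, HULL asks at most one query per observed input symbol and does not need to know $n$. Moreover:*

1. *Under rule (a), it has polynomial update time, and $Pr_H$ can be evaluated in polynomial time.*
2. *Under rule (b), every hypothesis has at most $2(P+1)(n\sigma+1)$ states.*
3. *Under rule (c), on coherent targets, it has polynomial update time and writes out hypotheses with at most $P^2(P+1)(n\sigma+1)$ states.*

**Proof** Queries serve only to compute traces. There are at most $P+1$ anchors and $n\sigma+1$ labels, and $2^{t_r}$ is at most 2 under rule (b) and at most $P^2$ under rule (c). This gives the numbers of states.

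Under rules (a) and (c), an update consists of reading the stored traces, adding probabilities, and polynomially many operations of linear algebra in dimension at most $P$. Lemma 2 bounds the number of updates. ■

**Corollary 5** *Synchronous 2-tied PSTs are PAC-learnable from queries on observed data. From $\mathrm{poly}(n,\sigma,1/\varepsilon,\log(1/\delta))$ pairs drawn from $Pr_T$, the learner obtains, with probability at least $1-\delta$, a polynomial-time evaluable $H$ with*
$$\sum_{u,\mathbf v}|Pr_H(u,\mathbf v)-Pr_T(u,\mathbf v)|\le\varepsilon.$$
*The time is polynomial in $\|T\|$ and the total length of the sample.*

**Proof** We use rule (a) and the conversion of Angluin (1987). Test the $i$th hypothesis on $\lceil(2/\varepsilon)\ln(2^i/\delta)\rceil$ fresh pairs. Return it if it makes no error, and otherwise pass one erroneous pair to HULL. At most $(P+1)^3+1$ hypotheses are tested.

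A hypothesis that errs with probability above $\varepsilon/2$ passes test $i$ with probability at most $\delta2^{-i}$. So, with probability at least $1-\delta$, the returned $Pr_H$ equals $Pr_T$ on a set of mass at least $1-\varepsilon/2$. Outside this set, each has mass at most $\varepsilon/2$. ■

No distinguishability parameter appears. By Example 1, the same guarantee without queries would give a polynomial algorithm for noisy parity. If that problem is hard, replacing the queries by relative frequencies, as Akram et al. (2012) suggest, cannot preserve polynomial efficiency.

## 6. Lower Bounds

### 6.1. Three Tied Edges

A *weighted automaton* with $m$ states computes a function $f(a_1\cdots a_j)=\alpha^{\mathsf T}W_{a_1}\cdots W_{a_j}\omega$, with real $m\times m$ matrices $W_a$. Our targets will have empty outputs, and such a hypothesis errs on $w$ if $f(w)\ne Pr_T(w,\epsilon)$. This covers hypothesis PSTs, since $w\mapsto Pr_H(w,\epsilon)$ is computed by their edges with empty output. It also covers nondeterministic and unnormalized hypotheses.

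Let $N$ be a positive multiple of 4, let $x\in\mathbb F_2^N$, and put $x_{N+i}=x_i$. The PST $T_x$ has $\Sigma=\{0,1\}$. Its states are $q_+$, $q_-$, and the pairs $(i,\rho)$ with *phase* $i\in[2N+1]$ and $\rho\in\{0,1,\bot\}$. The initial state is $(1,0)$. The transitions are as follows.

- For $i\le2N$, letter $a$ leads from $(i,\rho)$ to $(i+1,\rho+ax_i)$, where $\bot+b=\bot$.
- From $(2N+1,0)$, letter 0 leads to $(1,0)$ and letter 1 to $q_+$.
- From $(2N+1,1)$ and $(2N+1,\bot)$, letter 0 leads to $(1,\bot)$ and letter 1 to $q_-$.
- Both letters loop at $q_+$ and $q_-$, to which we assign the phases $2N+2$ and $2N+3$.

In phase $i$, each letter has probability $p_i=1/(i+2)$, and $\sharp$ has probability $1-2p_i$. Unreachable states are deleted. Edges are tied only within a phase, so $T_x$ is 3-tied, coherent and synchronous. It has at most $6N+5$ states.

For matrices $X,Y\in\mathbb F_2^{N\times N}$ with rows $X_i,Y_i$, define
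$$w(X,Y)=X_1Y_1\,0\,X_2Y_2\,0\cdots X_NY_N\,1\,\sharp .$$
Just before $\sharp$, the machine is in $q_+$ if $(X+Y)x=0$, and in $q_-$ otherwise. The probabilities of the proper prefixes do not depend on $x$, $X$ or $Y$. Hence there are constants $\theta_+\ne\theta_-$, depending only on $N$, such that
$$Pr_{T_x}(w(X,Y),\epsilon)=\begin{cases}\theta_+&\text{if }(X+Y)x=0,\\ \theta_-&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 6** *Let $f$ be computed by a weighted automaton with $m\le2^{N/4}$ states. Then at least one of the following holds:*

1. *$f(w(X,X))\ne\theta_+$ for some $X$;*
2. *$f(w(X,Y))\ne\theta_-$ for some $X,Y$ such that $X+Y$ has rank at least $N/4$ over $\mathbb F_2$.*

**Proof** Put $d=N/4$. A matrix of rank less than $d$ is the product of an $N\times(d-1)$ matrix and a $(d-1)\times N$ matrix, so there are at most $2^{2N(d-1)}$ of them. Greedy selection therefore gives a set $C$ of matrices whose pairwise differences have rank at least $d$, with
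$$|C|\ge2^{N^2-2N(d-1)}=2^{N^2/2+2N}.$$

Let $Z$ be the real matrix with entries $f(w(X,Y))$ for $X,Y\in C$. If both statements fail, $Z$ has $\theta_+$ on the diagonal and $\theta_-$ elsewhere. It is then a nonzero multiple of the identity plus a matrix of rank one, so
$$\operatorname{rank}Z\ge|C|-1>2^{N^2/2}.$$

Now cut $w(X,Y)$ into the $2N$ pieces $X_1,\ Y_10,\ X_2,\dots,\ Y_N1\sharp$, and expand $f$ as a sum over the states at the $2N-1$ cuts. Each term is a function of $X$ times a function of $Y$. Hence $\operatorname{rank}Z\le m^{2N-1}\le2^{N^2/2}$, a contradiction. ■

**Theorem 7** *For every deterministic learner that queries observed data and outputs weighted automata, there are an $x\in\mathbb F_2^N$ and a presentation of $T_x$ with the following property. The learner errs on every pair until it has made $2^{N/4}$ errors or has produced a hypothesis with more than $2^{N/4}$ states. All these pairs have length $O(N^2)$.*

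**Proof** We build the presentation before fixing $x$. While the hypothesis has at most $2^{N/4}$ states, present the string given by Lemma 6. Report its probability as $\theta_+$ in case 1 and as $\theta_-$ in case 2. Answer queries on its proper prefixes by their common value in all the $T_x$. The learner errs in both cases.

By (3), the answers in case 1 are correct for every $x$. In case 2 they are correct for every $x$ outside the kernel of $X+Y$, a subspace with at most $2^{3N/4}$ elements. All kernels contain 0, so up to $2^{N/4}$ rounds exclude at most
$$2^{N/4}(2^{3N/4}-1)+1<2^N$$
vectors. Choose a remaining $x$, and extend the sequence to a presentation of $T_x$. ■

The restriction to observed data is essential here. By (3), $N$ unrestricted queries of the form $w(X,0)$ determine $x$.

**Corollary 8** *Let $|\Sigma|\ge2$. Coherent synchronous $k$-tied PSTs can be identified from queries on observed data with explicitly written hypothesis PSTs, polynomial update time and polynomially many errors if and only if $k\le2$.*

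**Proof** For $k\le2$, use Theorems 3 and 4 with rule (c).

For $k\ge3$, note that $\|T_x\|$ is polynomial in $N$. By Theorem 7, a learner with polynomially many errors must, for large $N$, write more than $2^{N/4}$ states after polynomially many pairs of length $O(N^2)$. It cannot do so in polynomial time. ■

The next result shows that the order of the exponent in Theorem 7 is optimal.

**Proposition 9** *Given $n$ and $k$, synchronous $k$-tied PSTs with at most $n$ states can be identified from queries on observed data with hypotheses of at most $n\sigma+1$ states and at most $4^{n\sigma}(k^2+1)^{\sigma(n\sigma+1)}$ errors.*

**Proof** Call a hypothesis PST a *lift* if it has the following form. Its states are the initial state $(\ell_0,1)$ and pairs $(\ell,j)$, where $\ell$ is a label of $T$ and $j\in[k_\ell]$, with $0\le k_\ell\le k$ and $\sum_\ell k_\ell\le n\sigma$. Every edge leaving $(\ell,j)$ has a label $\ell'$ such that $(\ell,\ell')$ is a step. It enters some $(\ell',j')$, or the initial state if it reads $\sharp$.

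There are at most $4^{n\sigma}$ choices of the numbers $k_\ell$. At most $k$ labels with a given input symbol can follow $\ell$, so there are at most $k^2+1$ choices for each state and symbol. The number of lifts is thus at most the stated bound.

The learner keeps its lift until it fails to produce an observed trace. It then chooses a lift that uses only observed steps and produces all observed traces. One exists: besides the initial state, take as states the edges of $T$ used so far, and connect those used consecutively. An abandoned lift is never chosen again. The final lift is correct, as in Theorem 3. ■

### 6.2. Outputs That Are Not Synchronous

Let $N$ be even. Define $T'_x$ with states $(i,\rho)\in[2N+1]\times\mathbb F_2$. The initial state, the probabilities and the first $2N$ phases are as in $T_x$. From $(2N+1,\rho)$, letter 0 leads to $(1,\rho)$. Letter 1 leads to $(1,0)$, and writes $\mathbf 1$ if $\rho=1$. All other outputs are empty, and unreachable states are deleted.

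This PST is 2-tied and coherent and has at most $4N+2$ states. Its input distribution does not depend on $x$, so queries reveal nothing.

**Theorem 10** *Every deterministic learner that outputs hypothesis PSTs makes at least $2^{N/2}$ errors, or uses more than $2^{N/2}$ states, on some presentation of some $T'_x$. The pairs used may have exponential length.*

**Proof** Put $t=N/2$, and let $H$ have at most $2^t$ states. We find a pair to which $H$ gives probability 0, although it belongs to $T'_x$ for all $x$ outside a subspace of codimension $t$. The counting in Theorem 7 then applies.

Call a word *silent* if it is a concatenation of blocks $uuc$ with $u\in\{0,1\}^N$ and $c\in\{0,1\}$. For silent $w$, every $T'_x$ translates $w\sharp$ to $\epsilon$. If $Pr_H(w\sharp,\epsilon)=0$ for some silent $w$, we are done. Otherwise, $H$ reads every prefix of a silent word without writing anything.

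Let $q$ be a state of $H$ reached by a silent word. We choose $u_j,u'_j\in\mathbb F_2^N$ for $j\in[t]$ so that the differences $d_j=u_j+u'_j$ are linearly independent. At stage $j$, consider the state reached from $q$ by $u_1u_10\cdots u_{j-1}u_{j-1}0$. A subspace complementary to the span of $d_1,\dots,d_{j-1}$ has at least $2^{t+1}$ elements. Two of them lead from that state to the same state. Take these as $u_j$ and $u'_j$.

Let $R_q=u_1u_10\cdots u_tu_t1$, which is silent. For $J\subseteq[t]$, obtain $R_q^J$ by replacing the first copy of $u_j$ with $u'_j$ for each $j\in J$. From $q$, the hypothesis reads every $R_q^J$ without output and ends in the same state. In contrast, $T'_x$ goes from $(1,0)$ back to $(1,0)$, and writes $\mathbf 1$ exactly when $\langle x,\sum_{j\in J}d_j\rangle=1$.

Starting at the initial state of $H$, repeatedly read the word $R_q$ of the current state $q$. Some state must recur. Hence there are a state $q$ and silent words $g,h$ such that $g$ leads to $q$, and $R_qh$ leads from $q$ to itself. Put
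$$w=g\prod_{J\subseteq[t]}(R_q^Jh).$$
The hypothesis translates $w\sharp$ as it translates $g\sharp$, namely to $\epsilon$. Unless $x$ is orthogonal to all the $d_j$, exactly half of the sets $J$ produce an output in $T'_x$. Thus $(w\sharp,\mathbf 1^{2^{t-1}})$ is the required pair. ■

### 6.3. Random Samples

Theorem 7 concerns worst-case presentations. For the PAC criterion we have a conditional result, following the use of local generators by Daniely and Vardi (2021). Let
$$G_t=\Big(\bigwedge_{i\in[t]}\bigvee_{j\in[t]}y_{ij}\Big)\oplus y_1\oplus\cdots\oplus y_t .$$
The generator of Goldreich (2000) with this predicate draws a uniform seed $x\in\{0,1\}^L$. It outputs pairs $(S,G_t(x_S))$ for independent uniform tuples $S$ of $t^2+t$ distinct indices.

**Proposition 11** *Suppose that the guarantee of Corollary 5 can be achieved for coherent synchronous 3-tied PSTs over $\{0,1\}$, with polynomial-time evaluable hypotheses of any kind. Then there is a constant $c$ such that, for every $t$ and infinitely many $L$, a polynomial-time algorithm distinguishes $L^c$ outputs of this generator, with constant advantage, from tuples paired with uniform bits.*

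**Proof** Put $d=t^2+t$ and $L=d2^h$, and split the indices into $d$ equal blocks. Keep the tuples whose $i$th index lies in block $i$ for every $i$. A tuple is kept with probability at least $d^{-d}$, and the kept tuples are uniform strings of $dh$ bits.

A PST can read such a string and write $G_t(x_S)$ on its $\sharp$-edge. Its state consists of a control and a register. The control records the current block and the bits of the current index read so far, and so takes fewer than $L$ values. During the conjunction, the register has three values: an earlier clause failed, the current clause is satisfied, or it is not yet satisfied. Afterwards it holds a parity.

Give the letters probabilities $\frac12\pm j2^{-L}$ at control number $j$, and let the two final states read only $\sharp$. This PST is coherent, synchronous and 3-tied, and has size $O(L^2)$. Its input distribution is exponentially close to uniform. That distribution does not depend on $x$, so we can answer all queries ourselves.

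With $\varepsilon=\delta=1/10$, the learner needs at most $L^{c-1}$ examples, for some $c$ independent of $t$. For large $h$, more than that many of the $L^c$ tuples are kept, with high probability. Run the learner within its time bound. Then predict the bit of a fresh tuple as the output to which $H$ gives the greater probability.

If the prediction on $u$ is wrong, $u$ contributes at least its own probability to $\sum|Pr_H-Pr_T|$. On the generator, the prediction is therefore correct with probability at least $4/5-o(1)$. On uniform bits it is correct with probability $1/2$. ■

We chose $G_t$ so that its resiliency and rational degree grow with $t$, following the criteria of Applebaum and Lovett (2018). The security of this particular family is an assumption, and no other result here depends on it.

## 7. Conclusion

For synchronous transducers, queries on observed data allow identification with polynomially many errors when at most two edges share a letter and a probability. When three may do so, the optimal worst-case cost, measured as the larger of the numbers of errors and hypothesis states, is $2^{\Theta(n)}$ over any fixed alphabet with at least two letters. Without synchrony, two tied edges already make this cost exponential for PST hypotheses.

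Two questions remain open. We do not know whether polynomial time and polynomially many states can be achieved together for synchronous 2-tied targets that are not coherent. Nor do we know whether a superpolynomial version of Theorem 10 holds with examples of polynomial length.

## References

H. I. Akram, C. de la Higuera, and C. Eckert. Actively learning probabilistic subsequential transducers. In *Proceedings of ICGI*, JMLR W&CP 21, pages 19–33, 2012.

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. *SIAM Journal on Computing*, 47(1):52–79, 2018.

S. Bhattamishra, P. Blunsom, and V. Kanade. Hardness of learning regular languages in the next symbol prediction setting. arXiv:2510.18634, 2025.

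A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research*, 5:473–497, 2004.

A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *Proceedings of COLT*, 2021.

C. de la Higuera and J. Oncina. Learning stochastic finite automata. In *Proceedings of ICGI*, LNCS 3264, pages 175–186, 2004.

P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. *Journal of Combinatorial Theory, Series A*, 25(3):226–241, 1978.

F. Ergün, S. R. Kumar, and R. Rubinfeld. On learning bounded-width branching programs. In *Proceedings of COLT*, 1995.

O. Goldreich. Candidate one-way functions based on expander graphs. ECCC Report TR00-090, 2000.

D. Helmbold, R. Sloan, and M. K. Warmuth. Learning integer lattices. *SIAM Journal on Computing*, 21(2):240–266, 1992.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. In *Proceedings of STOC*, pages 273–282, 1994.

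G. Mahajan, S. Kakade, A. Krishnamurthy, and C. Zhang. Learning hidden Markov models using conditional samples. In *Proceedings of COLT*, 2023.

K. Mehlhorn and E. M. Schmidt. Las Vegas is better than determinism in VLSI and distributed computing. In *Proceedings of STOC*, pages 330–337, 1982.

A. Nakamura. Query learning of bounded-width OBDDs. *Theoretical Computer Science*, 241(1–2):83–114, 2000.

L. Pitt. Inductive inference, DFAs, and computational complexity. In *Analogical and Inductive Inference*, LNCS 397, pages 18–44, 1989.
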